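\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{One Bit per Hypothesis: The Exact Communication Cost\\ of Optimal Distributed Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that must identify an unknown state among $m$ hypotheses, when each agent knows only its own signals and its own likelihood model. Mitra, Richards, Bagchi and Sundaram showed that one bit per hypothesis at every time-step suffices for asymptotic learning, and conjectured that one bit per hypothesis is necessary. We determine the exact threshold, for large $m$, in terms of the \emph{total} number of bits that an agent sends over its links. First, we give a rule in which each agent sends $(1+o(1))m$ bits altogether, and whose error probability is within $o(1)$ of that of the centralized Bayes classifier. This holds on every connected network of $n$ agents with $\ln^4 n=o(\ln m)$, uniformly over likelihood models and sample sizes. Next, we prove that the constant $1$ cannot be lowered, even if one gives up statistical efficiency. On a large star, a randomized rule with $o(\sqrt n)$ rounds of interaction and $\beta m$ bits per agent cannot guarantee a success probability above $\beta+o(1)$. The exact worst-case trade-off follows: $\beta$ bits per hypothesis yield success probability $\min\{\beta,1\}$.
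\end{abstract}

\section{Introduction}
A team of sensors that localizes a source on a fine grid, or recognizes an object from a large catalogue, has to choose among very many hypotheses. The evidence is scattered over the team, and so are the statistical models needed to interpret it. Pooling this evidence consumes energy, and a device with a finite battery is limited by the total number of bits it transmits.

The standard model for such tasks is distributed inference, also called non-Bayesian social learning \cite{jad,shahin,nedic,lalitha,minrule}. Each agent observes a private stream of signals, knows its own likelihood functions, and exchanges messages with its neighbors in order to find the true state among $m$ candidates. Most rules exchange $m$ real numbers at every time-step. Mitra, Richards, Bagchi and Sundaram \cite{source} showed that $m$ bits per time-step are enough. They left two questions open. They conjectured that one bit per hypothesis is necessary \cite[Sec.~VI]{source}, and they asked how communication trades off against finite-time performance.

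As a statement about a single time-step, the conjecture fails for a simple reason: any message can be spread over several time-steps. Its substance lies in the total count, and there the two questions meet. \textit{How many bits per hypothesis must an agent send in all, and how much statistical accuracy is lost by sending no more than that?} We show that, for large $m$, the answers are ``one'' and ``none''.

\subsection{Contributions}
Our first contribution is the learning rule of Section~\ref{sec:algo}. Each agent sends one $m$-bit vector, once, along with $o(m)$ auxiliary bits. Theorem~\ref{thm:upper} shows that the rule matches the error probability of a fusion center that holds all signals and all likelihood models, up to a vanishing additive term. The guarantee holds at every sample size. In particular, it holds when the evidence is spread so thinly that no agent can reject any hypothesis alone. Corollary~\ref{cor:as} adds almost sure learning.

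Our second contribution is a converse with the same constant. Theorem~\ref{thm:lower} shows that on any network in which one agent serves many leaves, a budget of $\beta$ bits per hypothesis limits the success probability to $\beta+o(1)$. The rule may be randomized and interactive, may use silence to convey information, and may collect as many samples as it likes. Only its number of rounds of interaction is restricted. This proves the conjecture of \cite{source} in its total-communication form, in the worst case over networks.

Theorem~\ref{thm:tradeoff} combines the two results. Below one bit per hypothesis, reliable learning cannot be guaranteed. Just above it, learning is already statistically optimal.

\subsection{Related Work}
The closest algorithm is that of Sundaram and Mitra \cite{finite}. Their agents intersect sets of locally plausible hypotheses, encoded as $m$-bit vectors, and can stop after finitely many transmissions. We take the $m$-bit vector from their work. Their method, like the min-rules of \cite{minrule,source}, waits until each false hypothesis is refuted by some single agent. With $n$ equally informative agents, this accumulates evidence $n$ times more slowly than a fusion center. Log-linear rules \cite{shahin,nedic,lalitha} do add up weak evidence, and their messages can be compressed \cite{toghani} or restricted to one hypothesis \cite{partial}, but they communicate indefinitely. Carpentiero et al.~\cite{carp} quantify the loss that propagation delay causes when bits are free. Our rule also incurs a delay, proportional to the diameter. Forming a shortlist and then evaluating it accurately is familiar from distributed top-$k$ queries \cite{cao}, and thresholds obtained from a random sample are familiar from selection algorithms \cite{floyd}.

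The converse concerns a search version of set disjointness. We use the information-theoretic method of Bar-Yossef et al.~\cite{bjks}. From Braverman, Ellen, Oshman, Pitassi and Vaikuntanathan \cite{beopv}, who proved an $\Omega(nm)$ bound on the total communication for multiparty disjointness, we take the mixture of easy and hard coordinates and the separate accounting of what a player says and what it hears. Their bound does not identify a constant. For two parties the exact constant is known \cite{bgpw}, and so are trade-offs between the two directions of a link \cite{patrascu}. Two-party reductions do not give our result, because a hub may spend its whole budget on whichever link matters. Our main new tool is a hybrid argument that moves the decisive evidence from one agent to another while the rule is running.

\section{Model and Problem Formulation}
\label{sec:model}
\textbf{Network Model:} The agents $\mathcal V=\{1,\dots,n\}$ are the vertices of a connected undirected graph $\mathcal G$ of diameter $d$. The graph is known to them.

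\textbf{Observation Model:} The hypothesis set is $\Theta=\{1,\dots,m\}$ with $m\ge2$, and $\ts\in\Theta$ is the true state. At each time-step, agent $i$ observes a signal from a finite set, drawn according to $l_i(\cdot|\ts)$. Signals are independent across agents and time, and all likelihoods are positive. Agent $i$ knows $\{l_i(\cdot|\theta)\}_{\theta\in\Theta}$ and no other agent's likelihoods. We write $\PP^{\ts}$ and $\EE^{\ts}$ for probability and expectation under $\ts$. This is the model of \cite{source}, as is the following condition.

\begin{assumption}[\textbf{Global Identifiability}]
\label{as:id}
Whenever $\theta\ne\theta'$, some agent $i$ has $l_i(\cdot|\theta)\ne l_i(\cdot|\theta')$.
\end{assumption}

Let $\pi_{i,t}$ be the posterior computed from the uniform prior and agent $i$'s first $t$ signals. The centralized posterior is $\mu^c_t(\theta)\propto\prod_i\pi_{i,t}(\theta)$. Our benchmarks are the centralized odds against the truth,
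\[
O_t=\frac{1-\mu_t^c(\ts)}{\mu_t^c(\ts)},
\]
and the Bayes error $e^c_t$. The latter is the error probability of a maximizer of $\mu^c_t$, averaged over a uniform $\ts$. No estimator based on the first $t$ signals has a smaller average error.

\textbf{Communication Model:} A \emph{$T$-round rule} communicates at $T$ time-steps fixed in advance, which may be arbitrarily far apart. In each round, each agent sends each neighbor a binary string, possibly empty. This string may depend on the agent's likelihoods, its signals, the strings it received in earlier rounds, and private or shared random coins. After the last round, each agent outputs an estimate of $\ts$.

\begin{definition}[\textbf{Budget}]
The \emph{load} of an agent is the total length of the strings it sends, summed over all rounds and all of its links. A rule has \emph{budget} $\beta$ if no load ever exceeds $\beta m$.
\end{definition}

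Our \textbf{goal} is to find the least budget that permits learning, and the accuracy attainable with that budget.

\section{A One-Bit Distributed Learning Rule}
\label{sec:algo}
The rule is run after $t$ signals have been observed, for any prescribed $t$. It has two tolerances $\delta,\rho\in(0,1/2]$; the main case is $\rho=1/2$. The other parameters are
\begin{equation}
\label{eq:par}
\begin{gathered}
L=\ln\frac{\sqrt m}{2\rho},\qquad \xi=\frac{100\,nL}{\delta},\qquad \nu=\frac{\rho}{\xi m},\qquad \Delta=6\ln\xi,\\
\kappa=\Big\lfloor\frac{L}{3\Delta}\Big\rfloor,\qquad D=\Big\lfloor\frac{\kappa}{4\ln\xi}\Big\rfloor,\qquad Q=\Big\lfloor\frac{m}{\xi^2}\Big\rfloor .
\end{gathered}
\end{equation}
None of them depends on $t$ or on the likelihoods.

$\bullet$ \textbf{Scores:} Agent $i$ sets $W_i(\theta)=m\pi_{i,t}(\theta)$ and computes the rounded score
\begin{equation}
\label{eq:score}
x_i(\theta)=\xi^{-1}\big\lfloor \xi\ln\big(W_i(\theta)+\nu\big)\big\rfloor .
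\end{equation}
For a set $S$ of agents, let $X_S(\theta)=\sum_{i\in S}x_i(\theta)$.

$\bullet$ \textbf{Blocks:} Fix a rooted spanning tree of depth at most $d$. Number the agents in depth-first preorder, so that the subtree $\mathcal T_i$ of each agent $i$ is an interval. Halve the interval $\mathcal V$ recursively until singletons remain. We call the resulting $2n-1$ intervals \emph{blocks}; they lie on at most $1+\lceil\log_2n\rceil$ levels. The \emph{owner} of a block is the lowest agent whose subtree contains it. A block \emph{crosses} $i$ if it meets $\mathcal T_i$ without being contained in it.

$\bullet$ \textbf{Vetoes and Flags:} The root draws a sample $R$ of $\lceil\xi^4\rceil$ independent uniform hypotheses, called \emph{references}. For each non-singleton block $S$, it also draws an independent uniform residue modulo $D$. The block \emph{monitors} the hypotheses in that residue class. A singleton block monitors every hypothesis. Let $M_S=\max_{r\in R}X_S(r)$. For a hypothesis $\theta$ that $S$ monitors,
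\begin{equation}
\label{eq:vf}
S\text{ \emph{vetoes} }\theta\text{ if }X_S(\theta)<M_S-\Delta,\qquad
S\text{ \emph{flags} }\theta\text{ if }X_S(\theta)>M_S .
\end{equation}
We call the resulting procedure the \texttt{Veto-and-Flag Rule}. It makes five sweeps of the tree, listed in Algorithm~\ref{algo}.

\begin{algorithm}[t]
\caption{\textbf{(Veto-and-Flag Rule)}}
\label{algo}
\begin{algorithmic}[1]
\State \emph{Down.} The root distributes the references and the residues.
\State \emph{Up.} After hearing from its children, agent $i$ applies \eqref{eq:vf} to the blocks it owns. It sends its parent:
\Statex \quad (a) the $m$-bit indicator of the hypotheses vetoed by blocks owned in $\mathcal T_i$;
\Statex \quad (b) the names of the hypotheses flagged by its own blocks or reported by its children, keeping at most $Q$;
\Statex \quad (c) $X_{S\cap\mathcal T_i}(\theta)$, for each block $S$ crossing $i$ and each $\theta$ that is a reference or is monitored by $S$.
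\State \emph{Down.} The root distributes a shortlist $\mathcal L$, made of the flagged hypotheses it knows (keeping at most $Q$) and the hypotheses that nobody vetoed (keeping at most $Q$).
\State \emph{Up.} Agent $i$ sends its parent $X_{\mathcal T_i}(\theta)$ for each $\theta\in\mathcal L$.
\State \emph{Down.} The root announces the smallest maximizer $\hat\theta$ of $X_{\mathcal V}$ on $\mathcal L$, or $\hat\theta=1$ if $\mathcal L$ is empty.
\end{algorithmic}
\end{algorithm}

$\bullet$ \textbf{Intuition:} Adding up all the scores would cost of order $\ln\xi$ bits per hypothesis. However, a fusion center succeeds only when the truth beats most of its rivals by a log-likelihood margin of order $\ln m$. This is far more than the margin $\Delta$ needed for a safe veto. So large a margin must be visible either at a single agent or on many blocks. It is therefore enough for each non-singleton block to examine a small fraction of the hypotheses.

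A block cannot compare $\theta$ with the truth, which it does not know, so it compares $\theta$ with its best reference. This may yield few vetoes, for instance when all false hypotheses are equally poor. The key observation is that in this event the truth beats all the references at a single agent or on many blocks, and so it gets flagged. Flags are rare, and naming them is cheap.

\section{Theoretical Guarantees for Algorithm \ref{algo}}
\label{sec:results}
The results of this section are proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that $\xi\le m^{1/10}$ and $L\ge C\ln^4\xi$. Then, for every connected graph, every likelihood model and every $t$, Algorithm~\ref{algo} satisfies the following.
\begin{itemize}
\item \textbf{(Communication):} It uses at most $5d$ rounds and has budget $1+C(\ln^4\xi)/L$.
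\item \textbf{(Accuracy in Every State):} For each $\ts\in\Theta$,
\begin{equation}
\label{eq:freq}
\PP^{\ts}(\hat\theta\ne\ts)\le\PP^{\ts}(O_t>\rho)+\delta .
\end{equation}
\item \textbf{(Bayes Optimality):} If $\rho=1/2$, then
\begin{equation}
\label{eq:bayes}
\frac1m\sum_{\ts\in\Theta}\PP^{\ts}(\hat\theta\ne\ts)\le e_t^c+\delta .
\end{equation}
\end{itemize}
\end{theorem}

After the decision, the agents can keep testing it locally and speak again only to object. This gives consistency in the sense of \cite{source}.

\begin{corollary}
\label{cor:as}
Let Assumption~\ref{as:id} and the conditions of Theorem~\ref{thm:upper} hold. Algorithm~\ref{algo} can be continued over an infinite horizon so that every agent's belief on $\ts$ converges to $1$ almost surely. With probability at least $1-\PP^{\ts}(O_t>\rho)-2\delta$, the continuation never sends a bit.
\end{corollary}

$\bullet$ \textbf{One bit buys centralized accuracy:} Take $\rho=1/2$ and $\delta=1/\ln m$. If $\ln^4n=o(\ln m)$, then the budget is $1+o(1)$ and the excess error is $o(1)$, uniformly in the graph, the model and $t$. An agent's total load is then asymptotically what the one-bit quantized rule of \cite{source} may send in a single time-step.

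$\bullet$ \textbf{Larger networks:} For $n\le m^{1/11}$, the choice $\rho=\exp(-\ln^5m)$ still gives budget $1+o(1)$. By \eqref{eq:freq}, the rule then succeeds once the centralized log-odds in favor of the truth reach $\ln^5m$.

$\bullet$ \textbf{Size of the overhead:} With $\rho=1/2$, the overhead decays only logarithmically in $m$. The theorem identifies the limiting cost; its parameters are not tuned for moderate $m$.

\section{The Necessity of One Bit per Hypothesis}
\label{sec:lower}
An \emph{instance} is a likelihood model satisfying Assumption~\ref{as:id}, together with a true state. We call it \emph{$t$-solvable} if $\PP^{\ts}(O_t>1/2)\le1/m$. A \emph{leaf} is an agent of degree one. The following result is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For every $\epsilon>0$ there is a $c>0$ with the following property. Suppose that some agent, the hub, is adjacent to $N$ leaves, and that
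\begin{equation}
\label{eq:cond}
\frac{T^2}{N}+\frac{T^3\log_2(m+1)}{m}\le c .
\end{equation}
Then for every $T$-round rule with budget $\beta$, there is an instance on which the hub's estimate is correct with probability at most $\beta+\epsilon$. This instance has binary signals and is $t$-solvable for every $t\ge20\ln m$.
\end{theorem}

To state the resulting trade-off, let $p^\star(\beta)$ be the supremum, over $T$-round rules with budget $\beta$, of the infimum, over $t$-solvable instances, of the probability that all agents are correct.

\begin{theorem}
\label{thm:tradeoff}
Fix $\beta>0$ and let $m\to\infty$. Let $\mathcal G$, $t$ and $T$ depend on $m$, with $\ln^4n=o(\ln m)$, $t\ge20\ln m$ and $T\ge5d$. Then $\liminf p^\star(\beta)\ge\min\{\beta,1\}$. If $\mathcal G$ is a star and $T=o(\sqrt n)$, then
\[
\lim_{m\to\infty}p^\star(\beta)=\min\{\beta,1\}.
\]
\end{theorem}
\begin{proof}
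The upper bound follows from Theorem~\ref{thm:lower}, since $n=m^{o(1)}$. For the lower bound, fix $0<\beta'<\min\{\beta,1\}$. In the first sweep, the root announces a uniformly random cyclic interval of $\lfloor\beta'm\rfloor$ hypotheses. The agents run Algorithm~\ref{algo} on this interval, with $\rho=1/2$ and $\delta=1/\ln m$. Each load is at most $(\beta'+o(1))m$. The interval contains $\ts$ with probability $\beta'-o(1)$, and deleting false hypotheses can only decrease $O_t$. Now apply \eqref{eq:freq} and let $\beta'$ increase.
\end{proof}

$\bullet$ \textbf{Idea of the converse:} Each leaf can refute a private set of hypotheses. Most false hypotheses are \emph{easy}: about half of the leaves refute them. A small fraction are \emph{hard}: only a few leaves refute them. The hub's budget is divided among many links, so it cannot tell a typical leaf which hypotheses are hard. Whatever a leaf reports about hard hypotheses, it must therefore also report about easy ones, where a full report costs one bit.

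Before accepting the truth, the hub must hear from nearly every leaf about it. On a false hypothesis, however, it could stop at the first objection, which on average comes no later than halfway. The main step shows that this saving cannot be realized. We move the objection during the run, always to a leaf that is not about to speak, and prove that the scarce feedback barely registers these moves. A hard hypothesis is consequently examined as thoroughly as the true one.

$\bullet$ \textbf{On the number of rounds:} Some bound on $T$ is unavoidable when silence is free. With $2^m$ rounds, a leaf can encode any set of hypotheses in the timing of one bit. We do not know whether \eqref{eq:cond} can be relaxed to $N\to\infty$ and $T=o(m/\ln m)$.

$\bullet$ \textbf{On the accounting:} Theorem~\ref{thm:upper} also applies if a broadcast to all neighbors is charged only once. Theorem~\ref{thm:lower} uses the fact that each link is charged separately. It establishes the worst case over networks, and does not assert that every network needs a full bit.

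\section{Conclusion}
For large hypothesis sets, one bit per hypothesis in total lets a network decide as accurately as a fusion center. In the worst case over networks, and under a bound on the number of rounds, a smaller budget $\beta$ yields success probability exactly $\beta$ in the limit. It remains open to find the threshold of each individual network, the threshold under local broadcast, and the cost of Bayes optimality when $n$ is polynomial in $m$.

\appendices
\section{Proofs pertaining to Section \ref{sec:results}}
\label{app:upper}
For $C$ large, the conditions of Theorem~\ref{thm:upper} give $L\ge1$, $\xi\ge200$, $D\ge1$ and $1/D=O((\ln^2\xi)/L)$. Put $\eta=n/\xi\le\delta/100$. Since $\ln m\le2L$, we also have $n\ln m\le\xi$.

Let $\mathbf s_i$ denote agent $i$'s first $t$ signals, and let $\bar l_i(\mathbf s_i)=m^{-1}\sum_\theta l_i(\mathbf s_i|\theta)$. Then $W_i(\theta)=l_i(\mathbf s_i|\theta)/\bar l_i(\mathbf s_i)$. Hence, for every fixed $\theta$,
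\begin{equation}
\label{eq:basic}
\EE^{\ts}\Big[\frac{W_i(\theta)+\nu}{W_i(\ts)}\Big]=1+\nu,\qquad
e^{-1/\xi}\le\frac{e^{x_i(\theta)}}{W_i(\theta)+\nu}\le1 .
\end{equation}

\begin{lemma}
\label{lem:load}
Algorithm~\ref{algo} can be carried out in $5d$ rounds, with each load at most $m+O(m(\ln^4\xi)/L)$.
\end{lemma}
\begin{proof}
Each sweep takes at most $d$ rounds. If a block is owned by $i$ or crosses $i$, then it crosses every child of $i$ whose subtree it meets. Thus $i$ receives all the partial sums that it needs in Step 2.

Each score is at most $2L+\ln\xi+2$ in absolute value. So each partial sum is $\xi^{-1}$ times an integer of absolute value at most $\xi^3$, and takes $O(\ln\xi)$ bits. A block that crosses $i$ contains an endpoint of the interval $\mathcal T_i$, so there are at most two such blocks per level. Each contributes at most $|R|+\lceil m/D\rceil=O(m/D)$ sums, because $D\le\xi\le m^{1/10}$. Part (c) of Step 2 therefore costs $O(m(\ln^2\xi)/D)=O(m(\ln^4\xi)/L)$ bits.

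Part (a) costs $m$ bits. Step 1 costs $O(n\xi^4\ln m)=O(\xi^5)$ bits, even for an agent with $n-1$ children. Everything else costs $O(nQ\ln m)$ bits. These last two amounts are $O(m/\xi)$, and $\xi\ge L$.
\end{proof}

The next lemma is the heart of the analysis. Define the set of \emph{rivals} of a hypothesis $\theta$ by
\[
\Gamma(\theta)=\{r\in\Theta:\ X_{\mathcal V}(r)>X_{\mathcal V}(\theta)-L\}.
\]
This set is determined by the signals.

\begin{lemma}
\label{lem:list}
For each $\ts$, we have $\PP^{\ts}\big(|\Gamma(\ts)|\le m^{3/4},\ \ts\notin\mathcal L\big)\le\delta/2$.
\end{lemma}
\begin{proof}
We first bound the probability that $\ts$ is vetoed. For a fixed block $S$ and a fixed hypothesis $r$, independence and \eqref{eq:basic} give
\[
\EE^{\ts}e^{X_S(r)-X_S(\ts)}\le e^{\eta}(1+\nu)^n\le2 .
\]
The references are independent of the signals. By Markov's inequality and a union bound, $\ts$ is vetoed with probability at most $2n\cdot|R|\cdot2e^{-\Delta}\le8n/\xi^2$.

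Next we count flags. Given the signals, a uniform hypothesis strictly beats all the references on $S$ with probability at most $1/(|R|+1)$, by symmetry. The expected number of flagged hypotheses is thus at most $2nm/\xi^4$. Since $Q\ge m/(2\xi^2)$, this number exceeds $Q$ with probability at most $4n/\xi^2$.

Now fix the signals, with $|\Gamma(\ts)|\le m^{3/4}$, and fix the references. Only the residues remain random. We claim that, except with probability $4/\xi^2$, either at most $Q$ hypotheses escape a veto or $\ts$ is flagged.

Say that $r$ is \emph{low} on $S$ if $X_S(r)<M_S-\Delta$. Call $r$ \emph{sturdy} if it is low on no singleton and on fewer than $\kappa$ blocks. The probability that $\kappa$ given blocks all fail to monitor a given hypothesis is at most
\begin{equation}
\label{eq:miss}
(1-1/D)^{\kappa}\le\xi^{-4}.
\end{equation}

\underline{\textbf{Case 1}: Every sturdy hypothesis lies in $\Gamma(\ts)$.} There are then at most $m^{3/4}\le Q/2$ sturdy hypotheses. By \eqref{eq:miss}, each other hypothesis escapes a veto with probability at most $\xi^{-4}$. More than $Q/2$ of them escape with probability at most $4/\xi^2$.

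\underline{\textbf{Case 2}: Some sturdy $r$ lies outside $\Gamma(\ts)$.} Put $Y_S=X_S(\ts)-X_S(r)$. This quantity is additive in $S$, and $Y_{\mathcal V}\ge L$. If $Y_S>\Delta$ and $r$ is not low on $S$, then
\begin{equation}
\label{eq:high}
X_S(\ts)>X_S(r)+\Delta\ge M_S .
\end{equation}
So if some singleton has $Y_S>\Delta$, it flags $\ts$. Otherwise, start from $\mathcal V$ and keep halving every block with $Y_S>\Delta$. If this process makes $u$ splits, it ends with a partition of $\mathcal V$ into $u+1$ blocks, each having $Y_S\le\Delta$. Hence $u\ge L/\Delta-1\ge2\kappa$. Since $r$ is sturdy, at least $\kappa$ of the $u$ blocks that were split satisfy \eqref{eq:high}. By \eqref{eq:miss}, one of them flags $\ts$, except with probability $\xi^{-4}$.

This proves the claim. Outside the three exceptional events, $\ts\in\mathcal L$. Their total probability is at most $16n/\xi^2\le\delta/2$.
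\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:upper}})
The first assertion is Lemma~\ref{lem:load}. For \eqref{eq:freq}, consider the non-negative variable
\[
\Xi=\sum_{\theta\in\Theta}\frac{\prod_i(W_i(\theta)+\nu)-\prod_iW_i(\theta)}{\prod_iW_i(\ts)} .
\]
By \eqref{eq:basic}, its mean is $m((1+\nu)^n-1)\le2\eta\rho$. Thus $\Xi>\rho/2$ with probability at most $4\eta$. When $O_t\le\rho$ and $\Xi\le\rho/2$, we have
\[
\sum_{\theta\ne\ts}e^{X_{\mathcal V}(\theta)-X_{\mathcal V}(\ts)}\le e^{\eta}(O_t+\Xi)<2\rho\le1 .
\]
In this event $\ts$ is the unique maximizer of $X_{\mathcal V}$, and $|\Gamma(\ts)|\le1+2\rho e^L=1+\sqrt m\le m^{3/4}$. Lemma~\ref{lem:list} now gives \eqref{eq:freq}.

For \eqref{eq:bayes}, let $\ts$ be uniform, and let $P(\theta,\mathbf s)=m^{-1}\prod_i\bar l_i(\mathbf s_i)W_i(\theta)$ be the joint law of the state and the signals. Define $\tilde P$ by replacing each $W_i(\theta)$ with $e^{x_i(\theta)}$. By \eqref{eq:basic}, $\tilde P\ge e^{-\eta}P$, and $\tilde P$ has total mass at most $(1+\nu)^n\le e^\eta$. Hence $\|\tilde P-P\|_1\le4\eta$.

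Let $\tilde\theta(\mathbf s)$ be the smallest maximizer of $X_{\mathcal V}$ on $\Theta$; it maximizes $\tilde P(\cdot,\mathbf s)$. Call $\mathbf s$ \emph{diffuse} if $|\Gamma(\tilde\theta)|>m^{3/4}$. Since $e^{-L}=m^{-1/2}$, every diffuse $\mathbf s$ satisfies $\tilde P(\tilde\theta,\mathbf s)\le m^{-1/4}\sum_\theta\tilde P(\theta,\mathbf s)$. Therefore
\[
\sum_{\mathbf s\text{ not diffuse}}P(\tilde\theta,\mathbf s)
\ \ge\ \sum_{\mathbf s}\max_\theta\tilde P(\theta,\mathbf s)-2m^{-1/4}-4\eta
\ \ge\ 1-e^c_t-10\eta,
\]
where we used $m^{-1/4}\le\eta$. The left side is the probability that $\tilde\theta=\ts$ and $|\Gamma(\ts)|\le m^{3/4}$. On this event, $\hat\theta=\ts$ whenever $\ts\in\mathcal L$. Lemma~\ref{lem:list} completes the proof.
\end{proof}

\begin{proof}(\textbf{Corollary \ref{cor:as}})
Each agent places belief $1$ on $\hat\theta$ and continues to update its local posterior. It raises an alarm at the first time $u$ at which $\pi_{i,u}(\hat\theta)<\delta/(nm)$. Alarms are time-stamped and flooded. At $d+1$ time-steps after the earliest stamp, all agents start the Quantized Min-Rule of \cite{source} on fresh signals. By \cite[Theorem~3]{source}, that rule drives every agent's belief on $\ts$ to $1$ almost surely, on any connected graph and under Assumption~\ref{as:id}.

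If $\hat\theta\ne\ts$, then some agent can distinguish the two, and its posterior on $\hat\theta$ tends to zero almost surely by the strong law of large numbers. An alarm is then raised, which proves convergence. Finally, $1/(m\pi_{i,u}(\ts))$ is a non-negative martingale in $u$ with mean $1$. By the maximal inequality, the probability that some $\pi_{i,u}(\ts)$ ever falls below $\delta/(nm)$ is at most $\delta$. Combining this with \eqref{eq:freq} bounds the probability of an alarm.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Entropies are measured in bits, and $h$ is the binary entropy function. We may assume that $\beta\le1$.

\textbf{The instances.} To a binary matrix $Z=(Z_i(\theta))$, with rows indexed by agents and columns by hypotheses, associate the binary signal model
\[
l_i(1|\theta)=\begin{cases}1/4,&Z_i(\theta)=0,\\ 3/4+\theta/(8m),&Z_i(\theta)=1.\end{cases}
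\]
Agent $i$ knows only its row $Z_i$. Suppose that exactly one column is zero, and let that column be $\ts$. Then Assumption~\ref{as:id} holds. For each false hypothesis, some agent's likelihood has Bhattacharyya coefficient at most $\sqrt3/2$ with the true one. So $\EE^{\ts}\sqrt{O_t}\le m(3/4)^{t/2}$, and the instance is $t$-solvable for $t\ge20\ln m$. Let $p$ be the smallest probability, over these instances, that the hub's estimate $\hat\theta$ is correct.

Fix an integer $k\ge2$, and put $K=k^2$. After ignoring fewer than $K$ leaves, we may divide the $N$ leaves into $K$ groups of equal size. All agents other than these leaves and the hub receive zero rows, and we regard their computations as part of the hub's. Put
\[
\gamma=\frac1N+\frac{T\log_2(m+1)}{m}.
\]
We write $o(1)$ for a quantity that tends to zero as $T^2\gamma\to0$ with $k$ fixed, uniformly over rules. In this limit, $N\to\infty$ and $m\to\infty$.

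\textbf{A reference law.} Under a law $\PP$, the columns are generated independently. Column $\theta$ first receives a label $V_\theta$ with three independent parts:
\begin{itemize}
\item a type, which is \emph{hard} with probability $1/K$ and \emph{easy} otherwise;
\item a list $J_\theta=(j_1,\dots,j_K)$ of independent leaves, with $j_a$ uniform in group $a$;
\item a uniform index $g_\theta\in\{1,\dots,K\}$.
\end{itemize}
In an easy column, the hub's entry is $1$ and the leaves' entries are independent fair bits. In a hard column, all entries outside $J_\theta$ are $0$. The entries at $j_1,\dots,j_K$ form a \emph{pattern} $y\in\{0,1\}^K$, with $y_{g_\theta}=1$ and the other coordinates independent and fair. Given the labels $V$, all entries are independent and the hub's row is fixed. No column is zero under $\PP$.

For a given $\theta$ and any $y\in\{0,1\}^K$, let $\PP_y$ be the law under which column $\theta$ has pattern $y$ on a uniform $J_\theta$ and is zero elsewhere. The other columns and their labels are as under $\PP$. For $y\ne0$, this is $\PP$ conditioned on $\theta$ being hard with pattern $y$. Under $\PP_0$, we obtain an instance with true state $\theta$. We write $e_a$ for the $a$th unit pattern. Angle brackets $\av{\cdot}$ denote an average over a uniform column $\theta$, a uniform leaf $i$, and a uniform set $B$ of $k$ leaves, as far as these occur inside.

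\textbf{Removing the randomness.} In all our instances, the signals are independent Bernoulli$(1/4)$ variables, whatever $Z$ is. We can therefore fix the signals and the coins so that
\begin{equation}
\label{eq:succ}
\av{\PP_0(\hat\theta=\theta)}\ge p .
\end{equation}
The rule is now a deterministic procedure that can be run on any matrix. We let an agent fall silent if it would otherwise exceed its budget; this changes no run on an instance.

Let $U_i$ and $F_i$ be the sequences of strings that leaf $i$ sends and receives. The lengths of the strings in one such sequence take at most $(m+1)^T$ values. Hence, under $\PP$,
\begin{equation}
\label{eq:ent}
H(U_i)\le(\beta+\gamma)m,\qquad \av{H(F_i)}\le\gamma m .
\end{equation}

\textbf{Likelihood ratios.} Fix $\theta$. Let $\tau$ be a history of the link between the hub and leaf $i$, in both directions, up to some round. Give the leaf a row consisting of $Z_{i,<\theta}$, then the entry $z$, then fresh entries drawn according to $V_{>\theta}$. Let $w_i(z;\tau)$ be the probability that the leaf, when fed the hub's strings in $\tau$, sends its own strings in $\tau$. This depends only on $z$, $\tau$, $Z_{i,<\theta}$ and $V_{>\theta}$.

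Order the transcript by rounds, and within each round by links, one group after another. Condition on
\[
\mathcal F_0=(V_{-\theta},J_\theta,Z_{<\theta})
\]
and on the entries $(z_i)$ of column $\theta$. The hub's row is then fixed, and the leaves' rows are independent. So an initial segment of the transcript that is consistent with the hub's strategy, and has link histories $(\tau_i)$, has probability
\begin{equation}
\label{eq:rect}
\prod_i w_i(z_i;\tau_i).
\end{equation}
For the same reason, the rows remain independent under $\PP$ given $V$, $Z_{<\theta}$ and any initial segment.

Leaf $i$ is \emph{cleared} in the first round in which the ratio $w_i(1;\tau_i)/w_i(0;\tau_i)$ falls below $1/K$. Let $\Lambda_i\in[0,\infty]$ be the ratio in that round, or in round $T$ if the leaf is never cleared. Note that $\Lambda_i$ is a function of $(F_i,Z_i,V_{>\theta})$.

We will use the increasing function
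\[
\phi(\lambda)=\frac{1+\lambda}{2}\,h\Big(\frac{1}{1+\lambda}\Big),
\]
which has $\phi(0)=0$ and $\phi(\infty)=\infty$, and satisfies
\begin{equation}
\label{eq:phi}
e^{\phi(\lambda)-1}\le\frac{1+\lambda}{2}.
\end{equation}
To check this, take logarithms and put $v=1/(1+\lambda)$. The two sides agree at $\lambda=1$, and their derivatives in $\lambda$ are $-\frac12\log_2(1-v)$ and $v$. The former is convex in $v$ and equals $v$ at $0$ and at $1/2$. It is thus at most $v$ for $\lambda\ge1$, and at least $v$ for $\lambda\le1$.

Finally, define
\[
\Phi=\frac1k\sum_{i\in B}\phi(\Lambda_i),\qquad
\Psi=\min\{\Phi,1\}\cdot\mathbf 1\{B\cap J_\theta=\emptyset\}.
\]
The variable $\Psi$ measures how much the leaves in $B$ leave unsaid about column $\theta$. Our first lemma shows that a small budget forces them to leave much unsaid about a hard column.

\begin{lemma}
\label{lem:cost}
$\beta\ge(1-1/K)\big(1-\av{\EE_{e_2}\Psi}-2/k\big)-o(1)$.
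\end{lemma}
\begin{proof}
\textbf{Step 1: the cost of easy columns.} Let $\Pi_i=(U_i,F_i)$, and let $E_1$ be the event that $\theta$ is easy and $Z_i(\theta)=0$. Since $U_i$ and the other rows $Z_{-i}$ determine $\Pi_i$,
\[
H(U_i)\ge I(\Pi_i;Z_i\mid V,Z_{-i})=\sum_\theta I\big(\Pi_i;Z_i(\theta)\mid V,Z_{-i},Z_{i,<\theta}\big).
\]
Fix a value of the conditioning variables for which $\theta$ is easy. Then $Z_i(\theta)$ is a fair bit. Stop the link history when the leaf is cleared. Given $Z_i(\theta)=z$, a stopped history $\tau$ that is consistent with $Z_{-i}$ has probability $w_i(z;\tau)$. The entropy of the bit given the stopped history is therefore
\[
\sum_{\tau:\,w_i(0;\tau)>0}w_i(0;\tau)\,\phi\Big(\frac{w_i(1;\tau)}{w_i(0;\tau)}\Big),
\]
which is the conditional mean of $\phi(\Lambda_i)$ given $Z_i(\theta)=0$. The full history $\Pi_i$ leaves no more entropy than this.

The same description gives $\EE[\Lambda_i\mid E_1]\le1$. Put $\phi_k=\min\{\phi,k\}$. By \eqref{eq:phi} and the inequality $u_+\le e^{u-1}$, replacing $\phi$ by $\phi_k$ lowers the conditional mean given $E_1$ by at most $e^{-k}\le1/k$. With \eqref{eq:ent}, we obtain
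\begin{equation}
\label{eq:s1}
\beta+\gamma\ge(1-1/K)\big(1-\av{\EE[\phi_k(\Lambda_i)\mid E_1]}-1/k\big).
\end{equation}

\textbf{Step 2: a leaf cannot tell easy from hard.} Let $Y_\theta$ consist of column $\theta$ and its label. By the chain rule,
\[
H(F_i)\ge\sum_\theta I(F_i;Y_\theta\mid Z_i,Y_{>\theta})\ge\sum_\theta I\big(\Lambda_i;Y_\theta\mid Z_i(\theta)\big).
\]
The second inequality holds because $(Z_{i,-\theta},Y_{>\theta})$ is independent of $Y_\theta$, and $\Lambda_i$ is a function of $(F_i,Z_i,Y_{>\theta})$. Thus $\av{I(\Lambda_i;Y_\theta\mid Z_i(\theta))}\le\gamma$.

Let $E_2$ be the event that $\theta$ is hard with pattern $e_2$ and $i\notin J_\theta$. Both $E_1$ and $E_2$ are determined by $Y_\theta$ and imply $Z_i(\theta)=0$. Their probabilities are bounded below in terms of $k$ alone. By Pinsker's inequality, the law of $\Lambda_i$ given either event is within average total variation distance $o(1)$ of its law given $Z_i(\theta)=0$. Since $i\in J_\theta$ has probability $K/N=o(1)$,
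\begin{equation}
\label{eq:s2}
\av{\EE[\phi_k(\Lambda_i)\mid E_1]}=\av{\EE_{e_2}\phi_k(\Lambda_i)}+o(1).
\end{equation}

\textbf{Step 3: capping the average at one.} Work under $\PP_{e_2}$, and condition on a value of $\mathcal F_0$ with $B\cap J_\theta=\emptyset$. Every leaf in $B$ then has entry $0$ in column $\theta$. Reveal the transcript one link at a time. For $i\in B$, by \eqref{eq:rect}, the history $\tau_i$ is extended to $\tau_i'$ with probability $w_i(0;\tau_i')/w_i(0;\tau_i)$. The numbers $w_i(1;\tau_i')$ sum to $w_i(1;\tau_i)$ over the leaf's possible strings. So the ratio of leaf $i$ does not increase in conditional mean, while the other ratios stay fixed. The same is true of the stopped ratios.

It follows that $\prod_{i\in B}(1+\Lambda_i)/2$ has conditional mean at most $1$. By \eqref{eq:phi}, so does $e^{k(\Phi-1)}$, and hence $(\Phi-1)_+$ has conditional mean at most $1/k$. Since $B$ meets $J_\theta$ with probability $o(1)$,
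\begin{equation}
\label{eq:s3}
\av{\EE_{e_2}\phi_k(\Lambda_i)}\le\av{\EE_{e_2}\Psi}+1/k+o(1).
\end{equation}
Combining \eqref{eq:s1}--\eqref{eq:s3} proves the lemma.
\end{proof}

We now divide the transcript into $KT$ \emph{steps}, each consisting of one round on the links of one group. Let $\Pi^s$ be the first $s$ steps, and let $\mathcal F_s=(\mathcal F_0,\Pi^s)$. Write $c_i$ for the step at which leaf $i$ is cleared, with $c_i=\infty$ if there is none. Group $a$ is \emph{open} at step $s$ if $c_{j_a}>s$, where $j_a$ is its member of $J_\theta$. At most one group closes at each step. Let $\sigma$ be the first step at which only one group is open, or $KT$ if there is no such step. Let $\mathcal A$ be the event that $c_i\le\sigma$ for all $i\in B$.

The next lemma says that a successful rule must clear the leaves on the true column.

\begin{lemma}
\label{lem:clear}
$\av{\PP_0(\mathcal A)}\ge p-2/k-o(1)$.
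\end{lemma}
\begin{proof}
Let $\PP^{(i)}$ be obtained from $\PP_0$ by setting $Z_i(\theta)=1$. The estimate $\hat\theta$ is determined by the hub's row and the transcript. If leaf $i$ is never cleared, its final ratio is at least $1/K$. So \eqref{eq:rect} gives
\[
\PP_0(\hat\theta=\theta,\ c_i=\infty)\le K\,\PP^{(i)}(\hat\theta=\theta).
\]
Under $\PP$, column $\theta$ is hard with a single $1$ with probability $2^{1-K}/K$, and that $1$ is then at a uniform leaf. Since $\av{\PP(\hat\theta=\theta)}=1/m$, the average of the right side is at most $K^22^{K-1}/m=o(1)$. By \eqref{eq:succ} and a union bound, all leaves of $B$ are eventually cleared with average $\PP_0$-probability at least $p-o(1)$.

It remains to show that $\av{\PP_0(\sigma<c_i<\infty)}\le2/K$, since a union bound over $B$ then loses $2k/K=2/k$. Let $i$ be uniform in group $a$. If $\sigma<c_i<\infty$, then
\begin{equation}
\label{eq:late}
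c_{j_b}<c_i\quad\text{for at least $K-2$ indices }b\ne a.
\end{equation}
Under $\PP_0$, the list $J_\theta$ is independent of the clearing steps of all leaves. The probability of \eqref{eq:late} is therefore unchanged if $i$ is replaced by $j_a$. With that replacement, at most two values of $a$ can satisfy \eqref{eq:late} in any outcome. Averaging over $a$ gives the bound $2/K$.
\end{proof}

The last lemma transfers this conclusion from the true column to a hard one.

\begin{lemma}
\label{lem:move}
$\av{\EE_{e_2}\Psi}\le1-\av{\PP_0(\mathcal A)}+\phi(1/K)+o(1)$.
\end{lemma}
\begin{proof}
Put $f_s(y)=\EE_y[\Psi\mid\mathcal F_s]$, defined on the values of $\mathcal F_s$ that have positive $\PP_y$-probability.

\textbf{Step 1: the future hardly depends on the pattern.} Fix $s$, and write $F_B=(F_i)_{i\in B}$ and $Z_B=(Z_i)_{i\in B}$. Let $Z(\theta)$ denote column $\theta$. Under $\PP$,
\[
\sum_\theta I\big(F_B;Z(\theta)\mid V,Z_B,\Pi^s,Z_{<\theta}\big)\le H(F_B).
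\]
Fix a value of $(V,Z_{<\theta},\Pi^s)$ for which $\theta$ is hard. This amounts to fixing $\mathcal F_s$ and $g_\theta$. If $B\cap J_\theta=\emptyset$, then the pattern $y$ is conditionally independent of $Z_B$, because the rows are conditionally independent. Moreover, $\Psi$ is then a function of $(F_B,Z_B)$. So the conditional information between $F_B$ and $y$ given $Z_B$ is at least that between $\Psi$ and $y$. If $B$ meets $J_\theta$, the latter is zero. By \eqref{eq:ent},
\[
\av{I(\Psi;y\mid\mathcal F_s,g_\theta,\ \theta\text{ hard})}\le Kk\gamma .
\]
Let $\bar f_s(a)=\EE[\Psi\mid\mathcal F_s,\ g_\theta=a,\ \theta\text{ hard}]$. Given that $\theta$ is hard, each pair $(g_\theta,y)=(a,y)$ with $y_a=1$ has probability $2^{1-K}/K$, and conditioning on it yields $\PP_y$. Since $0\le\Psi\le1$, Pinsker's and Jensen's inequalities give
\begin{equation}
\label{eq:zeta}
\av{\EE_y|f_s(y)-\bar f_s(a)|}\le\zeta:=K2^K\sqrt{Kk\gamma}\qquad\text{whenever }y_a=1 .
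\end{equation}

\textbf{Step 2: one move.} Let $a\ne b$, and consider a value of $\mathcal F_s$ of positive $\PP_0$-probability at which both groups are open. By \eqref{eq:rect}, its probability under each of $\PP_{e_a}$, $\PP_{e_b}$ and $\PP_{e_a+e_b}$ is at least $K^{-2}$ times its probability under $\PP_0$. Apply \eqref{eq:zeta} to consecutive terms of the chain
\[
f_s(e_a),\quad \bar f_s(a),\quad f_s(e_a+e_b),\quad \bar f_s(b),\quad f_s(e_b).
\]
This yields
\begin{equation}
\label{eq:hop}
\av{\EE_0\big[\mathbf 1\{a,b\text{ open at }s\}\,|f_s(e_a)-f_s(e_b)|\big]}\le4K^2\zeta .
\end{equation}

\textbf{Step 3: moving throughout the run.} For each $s\le\sigma$, choose an open group $a_s$ as a function of $\mathcal F_s$. When $s<\sigma$, at least two groups are open, so we can require that $a_s$ is not the group that speaks at step $s+1$. We take $a_0=2$.

For $s<\sigma$, the likelihood ratio of $\PP_{e_{a_s}}$ to $\PP_0$ is the current ratio of leaf $j_{a_s}$, by \eqref{eq:rect}. It does not change at step $s+1$. That step therefore has the same conditional law under both measures, and
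\[
\EE_0[f_{s+1}(e_{a_s})\mid\mathcal F_s]=f_s(e_{a_s}).
\]
Moreover, both $a_s$ and $a_{s+1}$ are open at step $s+1$. Now write
\[
f_\sigma(e_{a_\sigma})-f_0(e_2)
=\sum_{s<\sigma}\big[f_{s+1}(e_{a_s})-f_s(e_{a_s})\big]
+\sum_{s<\sigma}\big[f_{s+1}(e_{a_{s+1}})-f_{s+1}(e_{a_s})\big].
\]
The first sum has $\PP_0$-mean zero. Summing \eqref{eq:hop} over the $KT$ steps and the at most $K^2$ pairs $(a,b)$ bounds the averaged mean absolute value of the second sum by $4K^5T\zeta$. This is $o(1)$, because $T\sqrt\gamma\to0$. Since $\mathcal F_0$ has the same law under $\PP_0$ and $\PP_{e_2}$,
\[
\av{\EE_{e_2}\Psi}=\av{\EE_0f_0(e_2)}=\av{\EE_0f_\sigma(e_{a_\sigma})}+o(1).
\]
The event $\mathcal A$ is determined by $\mathcal F_\sigma$. On it, every $\Lambda_i$ with $i\in B$ has already been stopped below $1/K$, so $f_\sigma(e_{a_\sigma})\le\phi(1/K)$. Off it, $f_\sigma(e_{a_\sigma})\le1$. The lemma follows.
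\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:lower}})
Lemmas~\ref{lem:cost}--\ref{lem:move} give
\[
\beta\ge(1-k^{-2})\big(p-4/k-\phi(k^{-2})\big)-o(1).
\]
Since $\phi(\lambda)\to0$ as $\lambda\to0$, we can choose $k$ so that $k^{-2}+4/k+\phi(k^{-2})\le\epsilon/2$. We then choose $c$ in \eqref{eq:cond} so small that the $o(1)$ term is at most $\epsilon/2$. This gives $p\le\beta+\epsilon$.
\end{proof}

\end{document}
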